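# Log-concave Gibbs Samplers and Linear Autocorrelations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gibbs sampler for a product of log-concave factors in which each coordinate interacts with at most $\Delta$ others. Hard convex constraints are allowed, and no smoothness, strong convexity or weak dependence is assumed. We prove that the convergence time from a warm start is determined by the largest lag-one autocorrelation of a linear function, up to powers of $\Delta$ and logarithmic factors. To the same accuracy, it equals the convergence time for the Gaussian with the same covariance. This holds for the random scan and for every systematic scan. Neither correction factor can be removed from the underlying inequality.

## 1. Introduction.

The speed of a reversible Markov chain is governed by the largest autocorrelation of any function of its state, whereas a user can inspect only a few functions. Roberts and Rosenthal (2001, Section 5) asked how these should be chosen. Their Theorem 7 shows that when the chain has a Markovian de-initialising statistic, functions of that statistic are enough.

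For a Gibbs sampler on a large graphical model, no low-dimensional statistic of this kind is usually available. Each single update does have one, since the new value of a coordinate depends on the past only through its neighbours. We show that for log-concave targets this local de-initialising has a global consequence: *linear* functions are enough.

Let $\mathcal G$ be a graph on the sites $1,\dots,d$, where $d\ge2$, with all degrees at most $\Delta$, where $\Delta\ge 2$. Write $N[i]$ for $i$ together with its neighbours. A *log-concave field* on $\mathcal G$ is a probability distribution $\pi$ on $\mathbf R^d$ with density proportional to $e^{-V}$, where $V$ is a finite sum of convex functions with values in $(-\infty,\infty]$, each depending only on the coordinates in some clique of $\mathcal G$.

Let $X\sim\pi$ have covariance matrix $\Sigma$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$, and set

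$$P_if=\mathbf E(f\mid X_{-i}),\qquad \mathcal E(f)=\sum_{i=1}^d\|f-P_if\|^2,\qquad v_i=\mathbf E\,\mathrm{Var}(X_i\mid X_{-i}).$$

Our basic quantity is

$$\tau=\max_{h\text{ linear}}\frac{\mathrm{Var}(h)}{\mathcal E(h)}=\max_{\theta\ne0}\frac{\theta^T\Sigma\theta}{\sum_i v_i\theta_i^2}\ \ge 1. \tag{1}$$

Under the random-scan kernel $P=d^{-1}\sum_iP_i$, the largest lag-one autocorrelation of a linear function is exactly $1-1/(d\tau)$.

A *sweep* consists either of $d$ steps of $P$, or of one update of each site in a fixed order. Let $T(M,\epsilon)$ be the least number of sweeps that brings every initial law $\mu\le M\pi$ within total variation distance $\epsilon$ of $\pi$. We shall prove that $T(M,\epsilon)$ is essentially $\tau$.

For Gaussian targets, it is classical that linear functions determine the convergence rate (Amit, 1996; Roberts and Sahu, 1997). Roberts and Sahu (2001) proposed using a Gaussian approximation to predict the rate for other targets. Our result gives a non-asymptotic justification for predictions of this kind, with no assumption that the target is nearly Gaussian. Some structure is needed, since linear diagnostics can fail badly (Rajaratnam and Sparks, 2015).

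For the Langevin diffusion, the assertion that linear functions determine the spectral gap of a log-concave law is the Kannan–Lovász–Simonovits conjecture. It has recently been proved; see Bizeul, Klartag and Lehec (2026) and the references there. Our theorem is a counterpart for the Gibbs sampler. The extra difficulty is that Gibbs moves can be arbitrarily short near corners of the support, and in high dimension a typical state can be near many corners at once.

For smooth, strongly log-concave targets, Ascolani, Lavenant and Zanella (2024) obtained sharp bounds in terms of a condition number, which is infinite in the presence of kinks or constraints. For uniform distributions on convex bodies, polynomial bounds were proved by Narayanan and Srivastava (2022), Laddha and Vempala (2023), and Narayanan, Rajaraman and Srivastava (2025). Kook and Vempala (2026) improved these to about $d^2$ sweeps for isotropic bodies. For bounded $\Delta$ and warm starts, we replace this by a power of $\log d$. For one-dimensional interfaces with convex potential, Caputo, Labbé and Lacoin (2022) found the exact spectral gap, using monotonicity and a linear eigenfunction. Neither tool is available in our generality.

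Section 2 states the main results, and Section 3 gives examples. Sections 4 and 5 contain the main proof. Section 6 returns to convergence diagnostics.

## 2. Convergence times from linear functions.

Throughout, $c$ and $C$ denote positive universal constants, which may change from line to line.

**Theorem 1.** *Let $\pi$ be a log-concave field on a graph of degree at most $\Delta$. For the random scan and for every systematic scan, and for all $M\ge2$ and $0<\epsilon\le1/24$,*

$$\frac{\tau}{144}\ \le\ T(M,\epsilon)\ \le\ \tau\,\Big(\Delta\log\frac{d\tau M}{\epsilon}\Big)^{C}.$$

The upper bound rests on the following inequality, proved in Section 5.

**Theorem 2.** *For $\pi$ as in Theorem 1, every bounded measurable $f$, and $0<s\le1/2$,*

$$\mathrm{Var}(f)\ \le\ \tau\,\Big(\Delta\log\frac{d\tau}{s}\Big)^{C}\,\mathcal E(f)+s\,\|f\|_\infty^2 .$$

We shall use some standard properties of log-concave laws (see e.g. Lovász and Vempala, 2007). Their marginals and conditionals are log-concave. A log-concave density on $\mathbf R^2$ is at most $C(\det\mathrm{Cov})^{-1/2}$. If a real random variable $\xi$ has a log-concave density with supremum $m$ and variance $v$, then

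$$\tfrac1{12}\le m^2v\le1,\qquad \mathbf P(\xi\ge\mathbf E\xi)\ge e^{-1},\qquad \mathbf P(|\xi-\mathbf E\xi|\ge a\sqrt v)\le e^{1-a}. \tag{2}$$

Also, under a density proportional to $e^{-W}$ on $\mathbf R^k$, with $W$ convex and $\inf W=0$,

$$\mathbf P(W>a)\le 2^ke^{-a/2}. \tag{3}$$

Indeed, with the minimum at the origin we have $W(x/2)\le W(x)/2$, so $\mathbf Ee^{W/2}\le2^k$.

Let $S$ be the operator by which a sweep acts on densities relative to $\pi$, and put $D(f)=\|f\|^2-\|Sf\|^2$. For systematic scans, the first inequality below is the detectability lemma, and we give the proof of Anshu, Arad and Vidick (2016).

**Lemma 3.** *For all $f,g\in L^2(\pi)$,*

$$\mathcal E(Sf)\le\Delta^2D(f),\qquad \langle f-Sf,g\rangle^2\le D(f)\,\mathcal E(g). \tag{4}$$

*Moreover, if $h(X)$ has a log-concave density, then $T(2,1/24)\ge \mathrm{Var}(h)/(144\,\mathcal E(h))$.*

**Proof.** For the random scan, $S=P^d$. Then (4) follows from the spectral theorem, since for $0\le\lambda\le1$ we have $d(1-\lambda)\lambda^{2d}\le1-\lambda^{2d}$ and $(1-\lambda^d)^2\le(1-\lambda^{2d})\,d(1-\lambda)$.

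For a systematic scan, relabel so that $S=P_d\cdots P_1$. Put $f_0=f$, $f_i=P_if_{i-1}$ and $r_i=f_{i-1}-f_i$, so that $\sum\|r_i\|^2=D(f)$. Since $\langle f-Sf,g\rangle=\sum\langle r_i,g-P_ig\rangle$, the second inequality holds.

Next, $\|(I-P_i)f_j\|$ vanishes for $j=i$. It does not increase at a later site $j$ which is not adjacent to $i$, because then $P_i$ and $P_j$ commute. At an adjacent site it increases by at most $\|r_j\|$. Squaring and summing over $i$ gives the first inequality.

Now let $\mathrm{Var}(h)=1$, let $F$ be the distribution function of $h(X)$, and set $g=F(h)-\frac12$. Then $\|g\|^2=1/12$. By (2), $F$ is 1-Lipschitz, so $\mathcal E(g)\le\mathcal E(h)$. Start the chain from $(1+2g)\pi$, and suppose it is within $1/24$ of $\pi$ after $k$ sweeps. Then $\|S^kg\|^2\le\frac12\mathbf E|S^kg|\le\|g\|^2/4$.

For $f=\sum_{j<k}S^jg$ we have $f-Sf=g-S^kg$ and $D(f)\le2\|f\|\,\|f-Sf\|\le3k\|g\|^2$. So (4) gives $\|g\|^4/4\le3k\|g\|^2\mathcal E(h)$, as required. ∎

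**Proof of Theorem 1.** The lower bound is Lemma 3 applied to the maximiser in (1).

For the upper bound, let $f$ have mean zero and $|f|\le M$. Put $a_k=\|S^kf\|^2$ and $\Lambda=\Delta^2\tau(\Delta\log(d\tau/s))^C$. Theorem 2 and (4) give $a_{k+1}-sM^2\le\Lambda(a_k-a_{k+1})$. Hence

$$\|S^kf\|^2\le M^2\big(s+e^{-k/(1+\Lambda)}\big). \tag{5}$$

Take $f=d\mu/d\pi-1$ and $s=\epsilon^2/M^2$. ∎

Call a law *regular* if its potential $V$ is finite, convex and $C^\infty$ on $\mathbf R^d$, with $\partial_i\partial_jV=0$ whenever $i\ne j$ are not adjacent.

**Lemma 4.** *Every log-concave field is a limit of regular laws along which $\Sigma$, each $v_i$, and $\mathrm{Var}(f)$ and $\mathcal E(f)$ for each bounded $f$, all converge.*

**Proof.** Replace each term of $V$ by its Moreau envelope, and then mollify it in its own variables. This gives smooth convex $V_n$ with the required sparsity, such that $e^{-V_n}\to e^{-V}$ almost everywhere. By convexity, these functions eventually have a common bound $Ae^{-a|x|}$ with $a>0$.

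For a density $\rho$ we have $\|f-P_if\|^2=\int(m_2-m_1^2/m_0)\,dx_{-i}$, where $m_j=\int f^j\rho\,dx_i$. The integrand lies between $0$ and $m_2$. All the assertions now follow by dominated convergence. ∎

Let $\tau_G$ be the value of (1) for the Gaussian law with covariance $\Sigma$. It is obtained by replacing $v_i$ with $1/(\Sigma^{-1})_{ii}$.

**Proposition 5.** *For a log-concave field, $\tau_G\le\tau\le C\Delta^2\tau_G$. Hence Theorems 1 and 2 hold with $\tau_G$ in place of $\tau$.*

**Proof.** We may take $\pi$ regular. Let $r_i$ be the residual variance in the linear regression of $X_i$ on its neighbours. Then $v_i\le1/(\Sigma^{-1})_{ii}\le r_i$, so it suffices to prove $v_i\ge cr_i/\Delta^2$.

Replace $X_i$ by its standardised residual, and transform its neighbours affinely, so that $X_{N[i]}$ has mean zero and identity covariance. This divides $v_i$ by $r_i$. Let $W$ be the potential of this vector, with $\min W=0$, and let $k=|N[i]|$.

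By (3), the convex set $\{W\le2k+6\}$ has probability more than $19/20$. By (2), every half-space $\{\theta\cdot x>1/4\}$ with $|\theta|=1$ has probability at least $e^{-1}-1/4>1/20$. So the set contains the ball of radius $1/4$ about the origin. Convexity then gives $|\nabla W(x)|/4\le2k+6+x\cdot\nabla W(x)$. The last term has mean $k$, so $\mathbf E|\nabla W|\le Ck$.

If $m$ is the maximum of the conditional density of the $i$-th coordinate, then $2\mathbf Em=\mathbf E|\partial_iW|\le Ck$. By (2) and Jensen's inequality, the mean conditional variance is at least $c/k^2$. ∎

**Remark.** Only regularity and Lemma 4 are used below. So the results also hold for every strictly positive log-concave density that is Markov with respect to $\mathcal G$, even if its clique terms are not separately convex. In that case one mollifies $V$ itself.

## 3. Examples.

1. *Autoregressions.* Let $AX=\xi$, where $A$ is invertible with a bounded number of non-zero entries in each row and column. Let the $\xi_i$ be independent and log-concave with unit variance. Then $\tau_G^{-1/2}$ is the least singular value of $A$ after its columns are normalised. Up to logarithms, the convergence time is therefore the same for Gaussian, Laplace, uniform and one-sided exponential errors. If $A$ takes $q$-th differences, with $q$ fixed, it is $d^{2q}$ sweeps. Exponential errors with $q=2$ give random convex sequences.

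2. *Sparse convex bodies.* Let $\pi$ be uniform on a body defined by convex constraints, with each variable sharing a constraint with at most $\Delta$ others. Then $\tau_G$ is at most the condition number of $\Sigma$. An isotropic body thus needs only $(\Delta\log(dM/\epsilon))^C$ sweeps.

3. *Total variation priors.* Let $V(x)=\frac12\sum_i(x_i-y_i)^2+\lambda\sum_{i\sim j}|x_i-x_j|$. Then $\Sigma\preceq I$, by Brascamp and Lieb (1976). Each conditional potential rises by at most $t^2/2+2\lambda\Delta t$ at distance $t$ from its minimum. So $\tau\le C(1+\lambda\Delta)^2$, for all data $y$ and all $\lambda\ge0$.

4. *The degree matters.* Let $d=2m$ with $m\ge2$, and let $\pi$ be uniform on
$$\Big\{\max_{i\le m}|x_i|+\max_{i>m}|x_i|\le1\Big\}.$$
This is a log-concave field with $\Delta=m$. By sign symmetry, $\tau=1$. However, $R=\max_{i>m}|x_i|$ has the Beta$(m,m+1)$ law, whose variance is at least $1/(18m)$. Also, $\mathcal E(R)$ is at most the mean squared gap between the two largest of these $|x_i|$, which is at most $2/m^2$. By Lemma 3, $T(2,1/24)\ge c\Delta\tau$. In the natural order, a sweep depends on the current state only through $R$. So here the de-initialising statistic reveals slowness which no linear function shows.

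5. *The logarithm matters.* Let $d=2$, and let $\pi$ have density proportional to $e^{-x}$ on $\{0\le x\le R,\ |y-x|\le1-x/R\}$. As $R\to\infty$ this converges to a law on a strip, and $\tau$ stays bounded. Let $f=(x-R+1)_+$. For large $R$, both $\mathrm{Var}(f)$ and $\pi(x\ge R-2)$ are of order $e^{-R}/R$. Horizontal chords that meet $\{f>0\}$ lie in $\{x\ge R-2\}$ and have length at most $2/(R-1)$. Hence $\mathcal E(f)\le CR^{-2}\mathrm{Var}(f)$. So $\tau$ and $\Delta$ do not bound the spectral gap from below. Taking $s=e^{-2R}$ shows that Theorem 2 needs a factor of at least $c\log^2(1/s)$.

## 4. Narrow conditional distributions.

In this section and the next, $\pi$ is regular, and the coordinates are scaled so that every $v_i=1$. This does not change $\tau$, and it gives $\Sigma\preceq\tau I$.

Klartag (2023) proved that the Poincaré constant of a log-concave law on $\mathbf R^d$ is at most $C\log d$ times the largest eigenvalue of its covariance. So for some $\sigma\ge1$ with $\sigma^2\le C\tau\log d$,

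$$\mathrm{Var}(h)\le\sigma^2\|\nabla h\|^2\qquad\text{for all smooth }h. \tag{6}$$

Put $L=\lceil C_0\Delta^2\log(d\tau/s)\rceil$, where $C_0$ is a large universal constant to be fixed last. We write $a\lesssim b$ if $a\le L^Cb$, with $C$ not depending on $C_0$. Numerical constants and powers of $\Delta$ are absorbed by this notation.

Given a potential $U$ and a scale $u>0$, call site $j$ *tight* at $x$ if at least one of $U(x\pm ue_j)$ exceeds $U(x)+1$. Call it *pinched* if both do. Let $A_{jj}(U,u)$ be the set where $j$ is pinched. For distinct non-adjacent $j,m$, let $A_{jm}(U,u)$ be the set where both are tight. Pairs $(j,m)$ of these two kinds are *admissible*. The aim of this section is to show that these sets behave like $u$-neighbourhoods of sets of codimension two.

For a regular law $\mu$, let $w_j(x)$ be the reciprocal of the maximum of the conditional density of coordinate $j$ given $x_{-j}$. Put $b_j(\mu)=(\int w_j^2\,d\mu)^{1/2}$. By (2), $b_j(\pi)\ge1$.

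**Lemma 6.** *Let $\mu$ be regular with potential $U$, and write $b_j=b_j(\mu)$. For $u>0$ and admissible $(j,m)$,*

$$\mu(w_j\ge u)\le6e^{-u/(4b_j)},\qquad \mu\big(A_{jm}(U,u)\big)\le\frac{Cu^2}{b_jb_m}.$$

**Proof.** On every line parallel to $e_j$, replace the density by its symmetric decreasing rearrangement. This is Steiner symmetrisation of the epigraph of $U$, so it preserves log-concavity. It also preserves $w_j$ and the law of $x_{-j}$. The new marginal density $q$ of $x_j$ is even and log-concave. By (2), its variance lies between $b_j^2/12$ and $b_j^2$.

On a line with $w_j\ge u$, at least half of the mass has $|x_j|\ge u/4$. The first assertion therefore follows from the tail bound in (2).

Let $u_0=1/(4q(0))$. Then $q(u_0)\ge q(0)/e$, since otherwise log-concavity would give $\int q<1$. It follows that $q(0)-q(u)\le q(0)u/u_0\le Cu/b_j^2$ for all $u>0$. On a line with $w_j\le u$, the rearranged conditional density is at least $1/u$ at $0$ and at most $1/(2u)$ at $u$. Hence

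$$\mu(w_j\le u)\le2u\,\big(q(0)-q(u)\big)\le Cu^2/b_j^2.$$

If $j$ is pinched at $x$, the original conditional density $\phi$ satisfies $\phi(x_j+r)\le\phi(x_j)e^{-|r|/u}$ for $|r|\ge u$. Integrating gives $w_j\le3u$. This settles the case $j=m$.

Now let $j\ne m$. By unimodality, $\int(\phi(r)-\phi(r\pm u))_+\,dr\le u/w_j$. So given $x_{-j}$, site $j$ is tight with probability at most $4u/w_j$. Given the other $d-2$ coordinates, tightness at $j$ and tightness at $m$ are independent. Thus

$$\mu\big(A_{jm}(U,u)\big)\le16u^2\int(w_jw_m)^{-1}d\mu.$$

Rearrange in both directions $e_j$ and $e_m$. By conditional independence, this rearranges the two conditional densities separately. The last integral is then the value at the origin of the new marginal density of $(x_j,x_m)$. That density is log-concave and even in each variable, with variances at least $b_j^2/12$ and $b_m^2/12$. Its value is therefore at most $C/(b_jb_m)$. ∎

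We next condition on a noisy observation of $X$, as in the stochastic localisation method of Eldan (2013) and Chen and Eldan (2025). The important feature of the next bound is that it is linear in the noise level.

**Lemma 7.** *Let $0<t\le\sigma$ and $Y=X+tZ$, where $Z$ is an independent standard Gaussian vector. Let $\pi^Y$ be the law of $X$ given $Y$. Then for each $j$,*

$$\mathbf P\Big(b_j(\pi^Y)<\frac{c\,t}{\sigma L^3}\Big)\le4e^{-L}.$$

**Proof.** Write $H$ for entropy relative to $\pi$, and $\mathcal W$ for quadratic Wasserstein distance. We first note that

$$\nu\le e^L\pi\quad\Longrightarrow\quad \mathcal W(\nu,\pi)\le2\sigma L. \tag{7}$$

To see this, run the Langevin diffusion from $\nu$, giving laws $\nu_a$. Its Wasserstein speed is at most the square root of its entropy dissipation (Otto and Villani, 2000). So $\mathcal W(\nu_a,\nu_b)^2\le(b-a)H(\nu_a)$ for $a<b$. By (6), and since entropy is bounded by chi-squared distance, $H(\nu_a)\le\min(L,e^{L-2a/\sigma^2})$. Summing over consecutive time intervals of length $\sigma^2L$ gives (7).

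Let $W$ be the potential of $X_{N[j]}$, with $\min W=0$, regarded as a function on $\mathbf R^d$. It has the same increments as $V$ in direction $e_j$. Put $K=\{W\le10L\}$, so that $\pi(K^c)\le e^{-4L}$ by (3).

For $0<\lambda\le1$, let $D_\lambda$ be the set of endpoints of segments in $K$ which are parallel to $e_j$ and have length $c_0\lambda$. By Lemma 6, we can choose a universal $c_0\le1$ so that $\pi(A_{jj}(V,c_0))\le1/4$. Since also $\pi(W>9L)\le1/4$, we get $\pi(D_1)\ge1/2$.

Set $\lambda=t/(6\sigma L)$ and $\mathcal Y=\{y:\pi^y(D_\lambda)<e^{-5L}\}$. We claim that $\mathbf P(Y\in\mathcal Y)\le3e^{-L}$. If not, the set

$$B=\{x\in K:\ \mathbf P(x+tZ\in\mathcal Y)\ge e^{-L}\}$$

has $\pi(B)\ge e^{-L}$. Let $(\xi_0,\xi_1)$ be a $\mathcal W$-optimal coupling of $\pi(\cdot\mid B)$ and $\pi(\cdot\mid D_1)$, and put $\xi=(1-\lambda)\xi_0+\lambda\xi_1$. Since $K$ is convex, $\xi\in D_\lambda$. By (7), $|\xi_0-\xi_1|\le6\sigma L$ with probability at least $1/2$. In that event $\xi$ lies in the set $D'$ of points of $D_\lambda$ within distance $t$ of $B$.

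Because $\pi$ is log-concave, $H$ is convex along such interpolations (McCann, 1997). So the law of $\xi$ has relative entropy at most $L$. It gives $D'$ mass at least $1/2$, whence $\frac12\log(1/\pi(D'))\le L+\log2$. That is, $\pi(D')\ge e^{-2L}/4$.

If $|x-x'|\le t$, the Cauchy–Schwarz inequality gives $\mathbf P(x+tZ\in\mathcal Y)^2\le e\,\mathbf P(x'+tZ\in\mathcal Y)$. Therefore

$$\mathbf P(X\in D_\lambda,\ Y\in\mathcal Y)\ge\pi(D')\,e^{-2L-1}>e^{-5L}.$$

This contradicts the definition of $\mathcal Y$, and proves the claim.

We have $\mathbf P(|Z_j|>4\sqrt L)\le2e^{-8L}$. Together with the claim and Markov's inequality, this shows that with probability at least $1-4e^{-L}$,

$$\pi^Y\big(x\in D_\lambda,\ |x_j-Y_j|\le4t\sqrt L\big)\ge e^{-5L}/2.$$

Take such an $x$. On the line through $x$ parallel to $e_j$, the potential of $\pi^Y$ is, up to a constant, the non-negative function $W+(x_j-Y_j)^2/(2t^2)$. This is at most $CL$ on a segment of length $c_0\lambda\le t$. By convexity, it is within $1$ of its minimum on a segment of length $c\lambda/L$. So $w_j(x)\ge c\lambda/L$ for the law $\pi^Y$. The first part of Lemma 6 now gives $b_j(\pi^Y)\ge c\lambda/L^2$. ∎

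From now on write $A_{jm}(u)=A_{jm}(V/2,u)$, so that the threshold for increments of $V$ is $2$. This set is contained in $A_{jm}(V,u)$, so its probability is at most $Cu^2$. The following proposition says that a slowly varying function cannot concentrate on it.

**Proposition 8.** *For admissible $(j,m)$, $u\ge e^{-L}$, and smooth bounded $h$,*

$$\|h\,\mathbf 1_{A_{jm}(u)}\|\ \lesssim\ u\big(\|h\|+\sigma\|\nabla h\|\big)+e^{-L/2}\|h\|_\infty .$$

**Proof.** Write $A=A_{jm}(u)$. We may assume $u\le1/L$. Put $t_r=2^{-r}\sigma$ for $0\le r\le R$, where $R$ is the largest integer with $t_R\ge Lu\sigma$. Then $R\le2L$.

Let $Y_r=X+\beta(t_r^2)$, where $\beta$ is an independent Brownian motion in $\mathbf R^d$. Given $Y_0,\dots,Y_r$, the law of $X$ is regular, with potential $U_r=V+|x-Y_r|^2/(2t_r^2)$.

Suppose coordinates $j$ and $m$ of $X-Y_r$ are at most $4t_r\sqrt L$ in absolute value. Since $t_r\ge Lu$, a step of length $u$ in either coordinate changes the quadratic term by at most $1$. In that case $X\in A$ implies $X\in A_{jm}(U_r,u)$. Lemmas 6 and 7 therefore give

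$$\mathbf P(X\in A\mid Y_0,\dots,Y_r)\le L^C(u\sigma/t_r)^2+\zeta_r,$$

where $\zeta_r\ge0$ and $\mathbf E\zeta_r\le Ce^{-L}$. So every bounded function $g$ of $Y_0,\dots,Y_r$ satisfies

$$\big(\mathbf E\,g^2\mathbf 1_A(X)\big)^{1/2}\lesssim\frac{u\sigma}{t_r}\,(\mathbf Eg^2)^{1/2}+e^{-L/2}\|g\|_\infty. \tag{8}$$

Consider the martingale $h_r=\mathbf E(h(X)\mid Y_0,\dots,Y_r)$. Since $\nabla^2U_r\succeq t_r^{-2}I$, the inequality of Brascamp and Lieb (1976) gives $\mathbf E(h(X)-h_r)^2\le t_r^2\|\nabla h\|^2$. Hence also $\mathbf E(h_r-h_{r-1})^2\le4t_r^2\|\nabla h\|^2$. Now write

$$h(X)=h_0+\sum_{r=1}^R(h_r-h_{r-1})+(h(X)-h_R).$$

Apply (8) to every term but the last, and use $t_R<2Lu\sigma$ for the last. ∎

## 5. From diffusion to coordinate updates.

We shall bound $\mathbf E(p\cdot\nabla f)$ in terms of $\mathcal E(f)$, for suitable vector fields $p$. The use of a vector field as a dual certificate for a Gibbs sampler follows Kook and Vempala (2026). Here we take the field apart one length scale at a time. At each scale, the part that can be handled by small, well-shaped blocks of sites is removed. Proposition 8 shows that what remains is small enough to pay for the next scale.

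For a vector field $p$, put

$$\|p\|^2=\sum_i\|p_i\|^2,\qquad\|\nabla p\|^2=\sum_{i,j}\|\partial_jp_i\|^2,\qquad\|p\|_V^2=\mathbf E\,V''(p,p),$$

where $V''$ is the Hessian form. For a set $B$ of sites, $p_B$ denotes $p$ with its components outside $B$ set to zero.

Under a density proportional to $e^{-U}$, put $\partial_U^*p=p\cdot\nabla U-\mathrm{div}\,p$. When there are no boundary terms, integration by parts gives

$$\mathbf E(p\cdot\nabla f)=\mathbf E(f\,\partial_U^*p),\qquad \mathbf E(\partial_U^*p)^2=\mathbf E\Big[\sum_{i,j}\partial_ip_j\,\partial_jp_i+U''(p,p)\Big]. \tag{9}$$

**Proposition 9.** *Let $e^{-L/4}\le\eta\le1$. There are $C^2$ functions $\chi_1,\dots,\chi_d:\mathbf R^d\to[0,1]$ with the following properties. Let $h$ and $f$ be smooth and bounded, and let $p$ be a compactly supported $C^2$ vector field. Put $p'=(\chi_ip_i)_i$ and $\Theta=\|\nabla p\|+\|p\|_V+\|p\|/\eta$. Then:*

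*(a)* $\|\chi_ih\|\lesssim\eta(\|h\|+\sigma\|\nabla h\|)+e^{-L/2}\|h\|_\infty$.

*(b)* $\|\nabla p'\|\le\|\nabla p\|+L^C\|p\|/\eta$, *and* $\|p'\|_V\le\|p\|_V+L^C(\|\nabla p\|+\|p\|/\eta)$.

*(c)* $|\mathbf E((p-p')\cdot\nabla f)|\lesssim\big(\mathcal E(f)^{1/2}+\sqrt d\,e^{-L/2}\|f\|_\infty\big)\,\Theta$.

*(d)* $|\mathbf E(p'\cdot\nabla f)|\lesssim\sqrt d\,\eta\,\|f\|_\infty\,\Theta$.

**Proof.** *Construction.* Let $\psi(z)=-5L\log(1-z^2)$ on $(-1,1)$. Let $Z_1,\dots,Z_d$ be independent of each other and of $X$, with density proportional to $e^{-\psi}$. Then $\mathbf P(|Z_i|>1/2)\le e^{-L}$, and $\mathbf E\psi'(Z_i)^2=\mathbf E\psi''(Z_i)\lesssim1$.

Put $Y=X+\eta Z$. Given $Y=y$, the vector $X$ lies in the cube $Q(y)=y+(-\eta,\eta)^d$ and has potential

$$U_y(x)=V(x)+\sum_i\psi\big((y_i-x_i)/\eta\big).$$

Its density vanishes to high order on the boundary of the cube, so (9) applies.

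Call site $i$ *calm* at $y$ if $|\partial_iV|\le1/\eta$ throughout $Q(y)$, and *rough* otherwise. A *cluster* is a connected component of the set of rough sites. Call a cluster $B$ *tame* if $|B|\le(\Delta+1)^2$ and the function $x_B\mapsto U_y(x_B,y_{-B})$ is within $L^3/2$ of its infimum on some axis-parallel cube of side $\eta/L$. Let $J(y)$ be the union of the clusters which are not tame, and define

$$\chi_i(x)=\mathbf P\big(i\in J(x+\eta Z)\big).$$

This is the convolution of a bounded function with a compactly supported $C^2$ density.

All outside neighbours of a cluster are calm. Consequently, if $|B|\le(\Delta+1)^2$ and $x\in Q(y)$, then

$$U_y(\cdot,x_{-B})-U_y(\cdot,y_{-B})\ \text{ has oscillation at most }\ 2\Delta(\Delta+1)^2\le L^2. \tag{10}$$

*Proof of (a).* Here "tight" and "pinched" refer to $V/2$ and the scale $u=L\eta$. Let $A_i$ be the union of the sets $A_{jm}(u)$ over admissible pairs of sites within graph distance $5$ of $i$. There are at most $(\Delta+1)^{10}$ such pairs.

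We first show that every site $j$ which is rough at $Y$ has a site in $N[j]$ which is tight at $X$. Suppose $N[j]$ contains no tight site. By convexity, $|V(X+z)-V(X)|\le2$ for all $z$ supported on $N[j]$ with $|z|_1\le u$. Hence $|\partial_jV(X+z)|\le8/u\le1/\eta$ for such $z$ with $|z|_1\le u/2$. Now $\partial_jV$ depends only on the coordinates in $N[j]$, and $2(\Delta+1)\eta\le u/2$. So $j$ is calm.

Suppose now that $X\notin A_i$ and that $i$ belongs to a cluster $B$. The tight sites within distance $5$ of $i$ form a clique $K$, which meets $N[i]$. So the set $N[K]=\bigcup_{j\in K}N[j]$ contains $i$ and lies within distance $3$ of $i$.

If $B$ were not contained in $N[K]$, it would contain a site outside $N[K]$ within distance $4$ of $i$. That site is equal or adjacent to a tight site, which must lie in $K$. This is a contradiction. So $B\subseteq N[K]$ and $|B|\le(\Delta+1)^2\le L$.

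No site of $B$ is pinched. So for each $j\in B$ there is a sign $\omega_j$ with $V(X+u\omega_je_j)\le V(X)+2$. By convexity, $V\le V(X)+2$ on the cube $X+\sum_{j\in B}[0,\eta/L]\,\omega_je_j$.

Let $F_i$ be the event that at least one of the following occurs:

- some $j$ within distance $3$ of $i$ has $|Z_j|>1/2$;
- $i$ lies in a cluster $B$ with $|B|\le(\Delta+1)^2$, and $U_Y(X)>\inf U_Y(\cdot,X_{-B})+4L$.

Clusters are determined by $Y$. So (3), applied given $Y$ and $X_{-B}$, shows that $\mathbf P(F_i)\lesssim e^{-L}$.

Off $F_i$, each $\psi$ term indexed by $B$ is at most $5L$ on the cube just constructed. Thus $U_Y(\cdot,X_{-B})$ is within $2+5L^2+4L$ of its infimum there. By (10), $B$ is tame. We have proved that

$$\{i\in J(Y)\}\subseteq\{X\in A_i\}\cup F_i. \tag{11}$$

So $\chi_i(X)\le\mathbf 1_{A_i}(X)+\mathbf P(F_i\mid X)$, and (a) follows from Proposition 8.

*Proof of (b).* We have $\partial_j\chi_i(x)=\eta^{-1}\mathbf E[\mathbf 1\{i\in J(x+\eta Z)\}\,\psi'(Z_j)]$. The variables $\psi'(Z_j)$ are orthogonal, so Bessel's inequality gives $|\nabla\chi_i|\lesssim1/\eta$. This proves the first bound.

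Let $I=I(Y)$ be the set of calm sites. Integration by parts gives

$$\mathbf E(p_i^2\,\partial_i^2V\mid Y)=\mathbf E\big(\partial_iV\,(p_i^2\,\partial_iU_Y-2p_i\,\partial_ip_i)\mid Y\big).$$

For $i\in I$ we have $|\partial_iV|\le1/\eta$ and $|\partial_iU_Y|\le(1+|\psi'(Z_i)|)/\eta$. Since $Z$ is independent of $X$, it follows that

$$\mathbf E\sum_{i\in I}p_i^2\,\partial_i^2V\ \lesssim\ \|\nabla p\|^2+\|p\|^2/\eta^2. \tag{12}$$

The Hessian is positive semidefinite, with at most $\Delta+1$ non-zero entries in each row. So $V''(p_I,p_I)\le(\Delta+1)\sum_{i\in I}p_i^2\,\partial_i^2V$. By the triangle inequality,

$$\big(\mathbf E\,V''(p_{I^c},p_{I^c})\big)^{1/2}\le\|p\|_V+L^C\big(\|\nabla p\|+\|p\|/\eta\big). \tag{13}$$

Distinct clusters are not adjacent. So, with $J=J(Y)$,

$$V''(p_{I^c},p_{I^c})=V''(p_J,p_J)+\sum_{B\text{ tame}}V''(p_B,p_B). \tag{14}$$

Finally, $p'(X)=\mathbf E(p_J(X)\mid X)$. Jensen's inequality, (14) and (13) give the second bound.

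*Proof of (c) and (d).* Let $\mathcal B=\mathcal B(Y)$ be the partition of $J^c$ into tame clusters and calm singletons. For $B\in\mathcal B$ or $B=J$, put $g_B=(\partial^*_{U_Y}p_B)(X)$. Applying (9) given $Y$, we obtain

$$\mathbf E\big((p-p')\cdot\nabla f\big)=\mathbf E\sum_{B\in\mathcal B}f(X)g_B,\qquad \mathbf E(p'\cdot\nabla f)=\mathbf E\,f(X)g_J. \tag{15}$$

Also, $U_Y''(p_B,p_B)=V''(p_B,p_B)+\eta^{-2}\sum_{i\in B}\psi''(Z_i)p_i^2$. So (9) and (12)–(14) yield

$$\mathbf E\Big(g_J^2+\sum_{B\in\mathcal B}g_B^2\Big)\lesssim\Theta^2. \tag{16}$$

By (11) and Lemma 6, $\mathbf P(J\ne\emptyset)\lesssim d\eta^2$. Since $g_J=0$ when $J$ is empty, (15) and (16) prove (d).

Each $g_B$ has mean zero given $(Y,X_{-B})$. By (15), (16) and Cauchy–Schwarz, (c) will therefore follow from

$$\mathbf E\sum_{B\in\mathcal B}\mathrm{Var}(f\mid Y,X_{-B})\lesssim\mathcal E(f)+de^{-L}\|f\|_\infty^2. \tag{17}$$

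If $B$ is tame, then by (10) the law of $X_B/\eta$ given $(Y,X_{-B})$ satisfies the hypotheses of Lemma A1 in the Appendix. Hence

$$\mathrm{Var}(f\mid Y,X_{-B})\lesssim\sum_{i\in B}\mathbf E\big[\mathrm{Var}(f\mid Y,X_{-i})\,\big|\,Y,X_{-B}\big]+e^{-L}\|f\|_\infty^2.$$

For singletons this is trivially true. The sets in $\mathcal B$ are disjoint, and $\mathbf E\,\mathrm{Var}(f\mid Y,X_{-i})\le\|f-P_if\|^2$. Summing gives (17). ∎

**Proof of Theorem 2.** By Lemma 4 we may take $\pi$ regular. By approximation and centring, we may assume that $f$ is smooth, has mean zero, and is constant outside a compact set. Centring at most doubles $\|f\|_\infty$.

Put $\delta=\sqrt d\,e^{-L/8}$. For a smooth compactly supported vector field $p$, set

$$\Theta_*=\|p\|+\sigma\|\nabla p\|+\|p\|_V+\delta\|p\|_\infty.$$

Let $R=\lfloor L/4\rfloor$ and $\eta_r=2^{-r}$, so that $e^{-L/4}\le\eta_R\le e^{-L/8}$. Put $p^{0}=p$. For $0\le r\le R$, let $p^{r+1}=(p^r)'$ be given by Proposition 9 at scale $\eta_r$.

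Each component of $p^{r+1}$ is bounded in absolute value by $\chi_i|p_i|$, with $\chi_i$ taken at scale $\eta_r$. Apply (a) with $h=p_i$, then square and sum over $i$. This gives

$$\|p^r\|/\eta_r\lesssim\Theta_*,\qquad 0\le r\le R.$$

Summing the first inequality in (b) over the at most $L$ scales gives $\|\nabla p^r\|\lesssim\Theta_*$. Summing the second then gives $\|p^r\|_V\lesssim\Theta_*$. Now apply (c) to each $p^r-p^{r+1}$, and (d) to $p^{R+1}$. We conclude that

$$|\mathbf E(p\cdot\nabla f)|\lesssim\big(\mathcal E(f)^{1/2}+\delta\|f\|_\infty\big)\,\Theta_*. \tag{18}$$

By multiplying $p$ by slowly varying cut-off functions, (18) extends to all smooth $p$ with $\Theta_*<\infty$.

Let $\mathcal A=\partial_V^*\nabla$ be the non-negative Langevin operator. Take $p=\nabla\varphi$, where $\varphi=(\mathcal A+\sigma^{-2})^{-1}f$. By (6) and the spectral theorem,

$$\mathbf E(p\cdot\nabla f)=\langle\mathcal A\varphi,f\rangle\ge\tfrac12\|f\|^2,\qquad\|p\|\le\sigma\|f\|,\qquad\|\mathcal A\varphi\|\le\|f\|.$$

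Since $C_c^\infty$ is a core for $\mathcal A$, (9) gives $\|\nabla p\|^2+\|p\|_V^2\le\|\mathcal A\varphi\|^2$. Since $V$ is convex, $|\nabla e^{-t\mathcal A}f|\le\|f\|_\infty/\sqrt{2t}$. (For both facts, see Bakry, Gentil and Ledoux, 2014, Sections 3.2 and 4.7.) Integrating the gradient bound against $e^{-t/\sigma^2}dt$ gives $\|p\|_\infty\le2\sigma\|f\|_\infty$.

So (18) yields

$$\|f\|^2\lesssim\sigma\,\big(\mathcal E(f)^{1/2}+\delta\|f\|_\infty\big)\big(\|f\|+\delta\|f\|_\infty\big).$$

Whether or not $\|f\|$ exceeds $\delta\|f\|_\infty$, this implies

$$\|f\|^2\le L^C\tau\,\mathcal E(f)+L^C\tau\,d\,e^{-L/4}\,\|f\|_\infty^2.$$

If $C_0$ is large enough, the last coefficient is at most $s/4$. This proves the theorem. ∎

## 6. Consequences for convergence diagnostics.

Let $AC_{h,k}$ be the stationary autocorrelation of a function $h$ at a lag of $k$ sweeps. Example 5 shows that $\tau$ cannot control $AC_{h,k}$ for every $h$, since a function supported on a very rare event may decorrelate slowly. The next result shows that only very heavy-tailed functions can behave in this way.

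**Corollary 10.** *Let $\pi$ be a log-concave field on a graph of degree at most $\Delta$, sampled with any of the above scans. Let $h$ be any function with $\mathbf Eh=0$, $\mathbf Eh^2=1$ and $\mathbf Eh^4\le\kappa$. Then for $0<\epsilon\le1/2$,*

$$|AC_{h,k}|\le\epsilon\qquad\text{whenever}\qquad k\ge\tau\Big(\Delta\log\frac{d\tau\kappa}{\epsilon}\Big)^C.$$

**Proof.** Let $M=2\sqrt\kappa/\epsilon$, and let $f$ be $h\mathbf 1_{\{|h|\le M\}}$ minus its mean. Then $\|h-f\|\le\epsilon/2$ and $|f|\le2M$. Since $|AC_{h,k}|\le\|S^kh\|\le\epsilon/2+\|S^kf\|$, the result follows from (5). ∎

So for this class of targets, the choice of functions to monitor reduces to the matrix problem (1). Its inputs are the covariance matrix and the numbers $v_i$, where $2v_i$ is the stationary mean squared jump of coordinate $i$ when it is updated.

**Remarks.**

1. Like Theorem 7 of Roberts and Rosenthal (2001), these results identify which stationary quantities should be estimated. They do not guarantee that a short run from an arbitrary starting point estimates them well.

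2. The exponent $C$ produced by our proof is large, and we have not determined its best value. Examples 4 and 5 show that Theorem 2 requires at least the first power of $\Delta$ and the second power of the logarithm.

3. The bounds concern warm starts and are most informative when $\Delta$ is small. We do not obtain sharp bounds from a single starting point, or for hierarchical models in which one parameter is adjacent to all the others.

## Appendix: A Low-dimensional Lemma.

Kook and Vempala (2026, Theorem 1.1) proved the following. For the uniform law on a bounded open convex set in $\mathbf R^n$, $n\ge2$, which contains a unit ball, the random-scan Gibbs sampler has spectral gap at least $c/(n^3C_P)$. Here $C_P$ is the Poincaré constant of that law.

By Payne and Weinberger (1960), $C_P$ is at most $\pi^{-2}$ times the squared diameter. So if the set lies in a cube of side $2$ and contains a cube of side $r$, then after rescaling,

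$$\mathrm{Var}(f)\le Cn^3r^{-2}\,\mathcal E(f). \tag{19}$$

Any bound polynomial in $n$ and $1/r$ would serve our purpose.

**Lemma A1.** *Let $L\ge2$ be an integer, and let $k\le L$. Let $\mu$ have density proportional to $e^{-U}$ on an open cube of side $2$ in $\mathbf R^k$, with $U$ finite and convex. Suppose that $U\le\inf U+L^3$ on some axis-parallel cube of side $1/L$. Then for all bounded $f$,*

$$\mathrm{Var}_\mu(f)\le L^C\,\mathcal E_\mu(f)+e^{-L}\|f\|_\infty^2.$$

**Proof.** Assume $\inf U=0$, and put $N=L^8$. The open convex set

$$\{(x,z)\in\mathbf R^k\times\mathbf R^N:\ |z|_\infty<1-U(x)/N\}$$

lies in a cube of side $2$ and contains a cube of side $1/L$. The $x$-marginal of its uniform law has density proportional to $\rho=(1-U/N)_+^N$.

Apply (19) to $f$, regarded as a function of $(x,z)$. Conditioning on $z$ can only reduce mean conditional variances. So, with $m$ the mean of $f$ under $\rho$,

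$$\int(f-m)^2\rho\,dx\le L^C\sum_{i=1}^k\ \inf_{g}\int\big(f(x)-g(x_{-i})\big)^2\rho\,dx.$$

We have $\rho\le e^{-U}$ everywhere, and $\rho\ge e^{-U-1}$ where $U\le\sqrt N=L^4$. Hence

$$\int_{\{U\le L^4\}}(f-m)^2d\mu\le L^C\,\mathcal E_\mu(f).$$

By (3), the rest of the integral is at most $4\|f\|_\infty^2\,2^ke^{-L^4/2}\le e^{-L}\|f\|_\infty^2$. ∎
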